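# Lyapunov-Certified Adaptive Robot Navigation: Saddle Parity and the Topology of the Free Space

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper asks in which free spaces an adaptive controller can steer a 2nd-order robot safely to its goal from almost all initial states of the robot and the controller. The mass is unknown, as is a time-invariant force that grows at most linearly in the velocity. We answer the question for *certified* controllers. These are smooth and finite-dimensional, have a Lyapunov function that is convex in the velocity and the controller state, linearize to integrators and stable filters, and satisfy nondegeneracy conditions. In particular, a certified solution exists if and only if the free space carries a navigation function whose undesired critical points all have odd index. For smooth bounded free spaces, this always holds in the plane, and it holds in three dimensions exactly for handlebodies. One floating ball or one knotted pipe thus defeats every certified controller. Moreover, we show that linear dissipative friction can trap the adaptive controller of Verginis and Dimarogonas in three-dimensional sphere worlds, even under their tuning conditions. Finally, one extra term in the adaptation law restores almost global convergence for every smooth navigation function, at the price of an unbounded gain on a null set of initial states.

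## 1 Introduction

Feedback-based motion planning moves a robot among obstacles with a single control law instead of a precomputed path. Its basic tool is the artificial potential [1], and its basic guarantee comes from the navigation functions of Koditschek and Rimon [2], whose only local minimum is the goal. Explicit constructions are available for sphere worlds [2], star worlds [3] and sufficiently curved convex obstacles [4]. Obstacles force these functions to have saddles, so correctness is proved in two steps. A Lyapunov argument shows that the robot approaches a critical point, and a linearization shows that the saddles attract only a null set.

Both steps extend to damped mechanical systems [5]; see [6] for recent work on imposing first-order dynamics on second-order systems. When the dynamics are unknown, one can plan a path and track it with high gain [7], or keep the potential and add adaptation laws in the manner of [8]. Verginis and Dimarogonas [9] take the second route. They estimate the mass and a friction bound, and they state almost global convergence in two and three dimensions. For additive disturbances they leave convergence to the goal open.

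Adaptation is designed to preserve the first step, but it need not preserve the second. The estimates can converge to wrong values [10], with consequences on open sets of initial states [11]. The linearization that matters is therefore not the one for which the controller was designed. Known topological obstructions concern global asymptotic stability [12] or safety [13], and do not exclude almost global navigation of a fully actuated robot.

The local mechanism studied here has classical precedents. By Kelvin's theorem, gyroscopic forces can stabilize a critical point of a potential only if its index is even [14], and they can act together with indefinite damping [15]. Similarly, the sign of a determinant limits robust integral control [16]. To our knowledge, these ideas have not been used to decide where adaptive navigation is possible.

In this paper, we decide that question for the certified controllers of Definition 1 and the uncertainty of Assumption 1. The class is specified by its Lyapunov function and its linearizations, and no formula for the control law is imposed. We prove that every undesired critical point of even index of the Lyapunov function attracts an open set for some plant. Conversely, if a navigation function without such points exists, one certified controller works for all plants. In three dimensions this criterion detects knotting, which homology cannot. We also show that the three-dimensional conclusion of [9, Theorem 1] fails under the tuning prescribed there, and we give an uncertified modification that converges almost globally.

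Section 2 fixes the notation and Section 3 states the problem. Section 4 proves the characterization, and Section 5 translates it into topology. Section 6 treats the controller of [9], and Section 7 gives the modification. Section 8 contains a numerical example and Section 9 concludes.

## 2 Notation

We write $\|\cdot\|$ for the Euclidean and induced norms, and $\succ,\succeq$ for the order on symmetric matrices. Subscripts such as $f_x$ denote Jacobians. Smooth means $C^\infty$, and a null set is a set of Lebesgue measure zero. The *index* of a nondegenerate critical point is the number of negative eigenvalues of the Hessian.

We use two standard facts about $C^1$ vector fields.

**(F1)** Let $z^\star$ lie on a $d$-dimensional manifold of equilibria, and let all but $d$ eigenvalues of the Jacobian at $z^\star$ have negative real part. Then every solution starting near $z^\star$ converges to a point of that manifold [17].

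**(F2)** The initial states whose solutions converge to an equilibrium having an eigenvalue with positive real part form a null set, even if the equilibria are not isolated. This is the center-stable manifold theorem [18, Theorem III.7] combined with a countable covering, as in [19].

## 3 Problem Statement

The free space is a bounded, connected, open set $\mathcal F\subset\mathbb R^n$, $n\ge2$, and the goal is $x_{\rm d}\in\mathcal F$. The robot obeys
$$\dot x=v,\qquad m\dot v+f(x,v)=u. \tag{1}$$
A *plant* is a pair $(m,f)$ satisfying the following assumption.

**Assumption 1.** The mass $m$ is positive, $f:\mathbb R^{2n}\to\mathbb R^n$ is $C^1$, and $\|f(x,v)-f(x,0)\|\le\alpha\|v\|$ on $\mathcal F\times\mathbb R^n$ for some constant $\alpha$.

None of $m,f,\alpha$ is known. The undisturbed model of [9] has $f(x,0)=mg$, where $g$ is the gravity vector. Assumption 1 also admits position-dependent disturbances such as a steady wind.

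A *controller* is a system
$$u=U(x,v,\theta),\qquad \dot\theta=T(x,v,\theta),\qquad\theta\in\mathbb R^p, \tag{2}$$
with $U,T$ smooth on $\mathcal F\times\mathbb R^n\times\mathbb R^p$. We write $z=(x,v,\theta)$. As in [9], the controller state is part of the initial condition.

**Problem 1.** Find one controller such that, for every plant:

1. every solution exists and satisfies $x(t)\in\mathcal F$ for all $t\ge0$;
2. for almost every $z(0)$, $\theta$ is bounded and $(x,v)\to(x_{\rm d},0)$.

The next definition describes the usual outcome of a Lyapunov-based adaptive design.

**Definition 1.** A controller is *certified* if there are a plant $(m,f_0)$, called nominal, and a smooth function $V(x,v,\theta)$ with the following properties.

1. $V$ has compact sublevel sets and finitely many critical points, all nondegenerate. Its Hessian with respect to $(v,\theta)$ is positive definite everywhere.
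2. $\dot V\le0$ along the nominal closed loop.
3. At each critical point of $V$, the matrix $e^{tT_\theta}$ converges as $t\to\infty$.
4. Each critical point of $V$ lies on a manifold of nominal equilibria on which $x$ is constant. The dimension of this manifold is the algebraic multiplicity of the eigenvalue $0$ of the nominal closed-loop Jacobian at that point.

Property 3 says that the linearized controller consists of integrators and stable filters. Property 4 says that its only neutral directions in closed loop are redundant estimates. The function $V$ is required for one plant only.

We record two consequences of properties 1 and 2. Let $X$ be the nominal vector field, $z^\star$ a critical point of $V$, $P=\nabla^2V(z^\star)$ and $A=X_z(z^\star)$. The function $\dot V=\nabla V^\top X$ has a maximum at $z^\star$, so $PX(z^\star)=0$. Hence $z^\star=(x^\star,0,\theta^\star)$ is an equilibrium. Expanding $\dot V$ to second order then gives, for $S:=-PA$,
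$$S+S^\top\succeq0,\qquad \ker S^\top=\ker S=\ker A. \tag{3}$$
The kernels agree because $Sy=0$ implies $y^\top(S+S^\top)y=0$, and hence $(S+S^\top)y=0$.

**Remark 1.** Given properties 1 and 2, property 4 is automatic if $U,T$ are affine in $\theta$ and $\dot V\le-c\|x-x^\star\|^2$ near each $z^\star$, with $c>0$. In that case vectors in $\ker A$ have zero $x$ and $v$ components, so $z^\star+\ker A$ consists of equilibria. Moreover, if $y=Aw\in\ker A$, then $y^\top Py=-y^\top Sw=0$ by (3), and $y=0$ by property 1. The eigenvalue $0$ is thus semisimple.

## 4 Main Results

We first name the potentials that appear in the characterization.

**Definition 2.** A *navigation function* is a smooth $\phi:\mathcal F\to\mathbb R$ with compact sublevel sets and finitely many critical points, all nondegenerate, whose only local minimum is $x_{\rm d}$. It is *odd* if all its other critical points have odd index.

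### 4.1 The Obstruction

Consider a closed-loop equilibrium $z^\star=(x^\star,0,\theta^\star)$ at which $\Pi:=\lim_{t\to\infty}e^{tT_\theta}$ exists. Define the *integral gain*
$$J:=-U_\theta\,\Pi\,T_x\in\mathbb R^{n\times n},$$
with all derivatives evaluated at $z^\star$. This matrix involves the controller only, and the sign of its determinant decides whether a plant can make $z^\star$ attractive.

**Proposition 1.** *Let $z^\star$ be such an equilibrium for a plant $(m,f_0)$, with Jacobian $A$.*

*(a) If $\det J<0$, then $\det(sI-A)<0$ for small $s>0$. In particular, $A$ has a positive eigenvalue.*

*(b) Suppose that $\det J\ge0$ and that property 4 holds at $z^\star$. Then there are matrices $F_1,F_2$ such that, for every plant $(m,f)$ with*
$$f(x,v)=f_0(x,v)+F_1(x-x^\star)+F_2v\quad\text{near }(x^\star,0), \tag{4}$$
*all solutions starting near $z^\star$ satisfy $(x,v)\to(x^\star,0)$.*

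**Proof.** For any plant having $z^\star$ as an equilibrium, a Schur complement shows that the characteristic polynomial of the Jacobian is
$$\det(sI-T_\theta)\,\det\Big(s^2I+\tfrac1m\big[(f_v-U_v)s+f_x-U_x+R(s)\big]\Big), \tag{5}$$
where $R(s):=-U_\theta(sI-T_\theta)^{-1}(T_x+sT_v)$.

Since $e^{tT_\theta}$ converges, the nonzero eigenvalues of $T_\theta$ have negative real part. Its eigenvalue $0$ is semisimple, with spectral projector $\Pi$ and some multiplicity $p_0\ge0$. Hence $R(s)-J/s$ is analytic at $0$. Also, $R$ is bounded at infinity.

(a) The first factor of (5) is positive for $s>0$, and the second is asymptotic to $(ms)^{-n}\det J$ as $s\to0$. Thus (5) is negative for small $s>0$. It is positive for large $s$, so it has a positive root.

(b) Let $r=\operatorname{rank}J$, and let $d$ be the dimension of the manifold in property 4. The second factor of (5) has a pole of order at most $r$ at $0$, so
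$$d\ge p_0-r. \tag{6}$$

Since $\det J\ge0$, there is a polar decomposition $J=ON$ with $O\in SO(n)$ and $N\succeq0$. In a suitable orthonormal basis, $O$ consists of planar rotations by angles in $[-\pi,\pi]$ and diagonal entries $1$. Dividing the angles by three gives a rotation $B$ with
$$J=B^3N,\qquad B+B^\top\succeq I.$$
The nonzero eigenvalues of $BN$ are those of $N^{1/2}BN^{1/2}$, whose symmetric part is positive definite on the range of $N$. There are therefore $r$ of them, all with positive real part.

For $\lambda>0$, choose $F_1,F_2$ so that $f_v-U_v=2m\lambda B$ and $f_x-U_x=m\lambda^2B^2$ at $z^\star$. Then (5) equals $\det(sI-T_\theta)\det D_\lambda(s)$, where
$$D_\lambda(s)=(sI+\lambda B)^2+R(s)/m.$$
We let $\lambda\to\infty$ and locate the roots on three scales.

- For $s=\lambda\sigma$, we have $\lambda^{-2}D_\lambda\to(\sigma I+B)^2$, locally uniformly in $\sigma\ne0$. The determinant of the limit has $2n$ zeros in the open left half-plane.
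- For fixed $s$, the polynomial (5) divided by $\lambda^{2n}$ tends to $\det(sI-T_\theta)$. This limit has $p-p_0$ zeros in the open left half-plane.
- For $s=\sigma/\lambda^2$, we have $\lambda^{-2}D_\lambda\to B^2\big(I+BN/(m\sigma)\big)$, locally uniformly in $\sigma\ne0$. The determinant of the limit has $r$ zeros in the open left half-plane.

By Rouché's theorem, for large $\lambda$ at least $2n+p-(p_0-r)$ of the $2n+p$ eigenvalues have negative real part.

The manifold of property 4 still consists of equilibria, because $f(x^\star,0)=f_0(x^\star,0)$. It accounts for at least $d$ zero eigenvalues. In view of (6), all but $d$ eigenvalues have negative real part, and (F1) applies. ∎

We now show that the Lyapunov function fixes the sign of $\det J$.

**Theorem 1.** *Consider a certified controller with nominal plant $(m,f_0)$, and let $z^\star$ be a critical point of $V$ of even index. Then the conclusion of Proposition 1(b) holds at $z^\star$. Consequently, if the controller solves Problem 1, then*
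$$\phi(x):=\min_{v,\theta}V(x,v,\theta)$$
*is an odd navigation function.*

**Proof.** By property 4, $\ker A$ is the tangent space of a manifold on which $x$ is constant. By property 1, the restriction $P_0$ of the quadratic form $P$ to $\ker A$ is positive definite. Let $d=\dim\ker A$.

By (3), in an orthonormal basis adapted to $\ker A$ we have $S=\operatorname{diag}(0,S_1)$ with $S_1$ invertible. The eigenvalues of $S_1$ have nonnegative real part, so $\det S_1>0$. Therefore
$$\det P\,\det(sI-A)=\det(sP+S)=s^d\det P_0\det S_1+O(s^{d+1})$$
is positive for small $s>0$. Since the index is even, $\det P>0$. Proposition 1(a) then excludes $\det J<0$, and Proposition 1(b) applies.

By property 1 and the implicit function theorem, $V(x,\cdot,\cdot)$ has a unique minimizer, which depends smoothly on $x$. Thus $\phi$ is smooth, and its sublevel sets are compact as projections of those of $V$. Its critical points correspond one-to-one to those of $V$. At such a point $\nabla^2\phi$ is the Schur complement of a positive definite block of $P$, so it is nondegenerate and has the same index as $P$.

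Suppose that a critical point $x^\star\ne x_{\rm d}$ has even index. Formula (4), used globally, defines a plant for which an open set of initial states is attracted to $x^\star$. This contradicts Problem 1. All critical points other than $x_{\rm d}$ therefore have odd index, and the minimum of $\phi$ must be at $x_{\rm d}$. ∎

**Remark 2.** The difference $f-f_0$ in (4) can be affine, so the obstruction applies even to controllers designed to cancel all affine forces. With a cutoff, it can instead have arbitrarily small support and supremum norm, although its derivative need not be small.

### 4.2 Control Design

Let $\phi$ be a navigation function and $e:=v+\nabla\phi(x)$. For a smooth regressor matrix $Y(x,v)$ and positive gains $k_\phi,k_m,k_e$, consider
$$u=-k_\phi\nabla\phi-Ke+Y\hat\vartheta,\qquad \dot{\hat\vartheta}=-k_mY^\top e,\qquad \dot K=k_e\|e\|^2, \tag{7}$$
with state $\theta=(\hat\vartheta,K)$. This structure is taken from [8, 9].

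We say that $Y$ *matches* a plant if there are a constant vector $\vartheta$ and a constant $L$ such that
$$\rho:=f-m\nabla^2\phi\,v-Y\vartheta\quad\text{satisfies}\quad\|\rho\|\le L(\|e\|+\|\nabla\phi\|)$$
on $\mathcal F\times\mathbb R^n$. We write $\tilde\vartheta=\hat\vartheta-\vartheta$.

**Proposition 2.** *For a matched plant, every solution of (1), (7) stays in a compact subset of the state space. The signals $e,\nabla\phi,v$ are square integrable and tend to zero, $x$ converges to a critical point of $\phi$, $K$ converges, and $Y\tilde\vartheta\to0$.*

**Proof.** The closed loop satisfies
$$\dot x=e-\nabla\phi,\qquad m\dot e=-k_\phi\nabla\phi-Ke+Y\tilde\vartheta-\rho. \tag{8}$$
Let
$$V_0:=k_\phi\phi+\frac m2\|e\|^2+\frac{\|\tilde\vartheta\|^2}{2k_m},\qquad K^\star:=1+L+\frac{L^2}{2k_\phi}.$$
Young's inequality gives
$$\dot V_0=-k_\phi\|\nabla\phi\|^2-K\|e\|^2-e^\top\rho\le-\frac{k_\phi}2\|\nabla\phi\|^2-(K-K^\star+1)\|e\|^2. \tag{9}$$
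Hence
$$V:=V_0+\frac{(K-K^\star)^2}{2k_e}\quad\text{satisfies}\quad\dot V\le-\frac{k_\phi}2\|\nabla\phi\|^2-\|e\|^2. \tag{10}$$
This proves compactness and square integrability. Barbalat's lemma gives $e,\nabla\phi\to0$, so $x$ tends to one of the finitely many critical points. The gain $K$ is monotone and bounded. Finally, $\dot e$ is uniformly continuous, so $\dot e\to0$ by Barbalat's lemma, and (8) gives $Y\tilde\vartheta\to0$. ∎

A single finite regressor can match every plant, because the force has to be learned exactly only at the critical points $x_0=x_{\rm d},x_1,\dots,x_M$.

To construct it, compose $\phi$ with a sufficiently steep increasing function, so that $\|\nabla\phi\|\ge1$ outside a compact set. This changes neither the critical points nor their indices. Since $\mathcal F$ is bounded and the critical points are nondegenerate, we then have $\|\nabla\phi(x)\|\ge c\min_j\|x-x_j\|$ for some $c>0$. Choose smooth $\chi_j:\mathbb R^n\to\mathbb R$ with $\chi_j(x_j)=1$ and $\chi_j(x_l)=0$ for $l\ne j$, and set
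$$Y=\big[-\nabla^2\phi\,v,\ \chi_0I,\ \dots,\ \chi_MI\big],\qquad\hat\vartheta=(\hat m,\hat f_0,\dots,\hat f_M). \tag{11}$$
For $\vartheta=(m,f(x_0,0),\dots,f(x_M,0))$, the residual is
$$\rho=\big[f(x,v)-f(x,0)\big]+\Big[f(x,0)-\sum_j\chi_j(x)f(x_j,0)\Big].$$
The first bracket has norm at most $\alpha(\|e\|+\|\nabla\phi\|)$. The second is Lipschitz on $\mathcal F$ and vanishes at every $x_j$, so it is bounded by a multiple of $\|\nabla\phi\|$. Thus (11) matches every plant.

**Theorem 2.** *Problem 1 is solvable by a certified controller if and only if $\mathcal F$ admits an odd navigation function. In that case (7), (11) is such a controller, and all its solutions are bounded.*

**Proof.** Necessity is Theorem 1. For sufficiency, let $\phi$ be odd.

At any equilibrium with position $x_j$ we have $T_\theta=0$, $\Pi=I$ and
$$J=k_mYY^\top\nabla^2\phi(x_j)=k_m\nabla^2\phi(x_j).$$
Take any plant as nominal. The function (10) has properties 1 and 2, and property 3 is immediate. Since $J$ is invertible, (5) has a zero of order exactly $p-n$ at the origin. The equilibria with position $x_j$ are given by $\hat f_j=f(x_j,0)$, and they form an affine space of dimension $p-n$. The controller is therefore certified.

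Safety and boundedness follow from Proposition 2. We next show that the estimates converge, by an argument in the spirit of [10]. Suppose $x\to x_j$. Then $x-x_j$ is square integrable, by nondegeneracy. Hence
$$\dot{\hat m}=k_mv^\top\nabla^2\phi\,e\qquad\text{and}\qquad\dot{\hat f}_l=-k_m\chi_l(x)e,\quad l\ne j,$$
are integrable. Also, $Y\tilde\vartheta\to0$ gives $\hat f_j\to f(x_j,0)$. Every solution thus converges to an equilibrium.

For $j\ne0$ the index of $x_j$ is odd, so $\det J<0$. By Proposition 1(a) and (F2), only a null set of initial states is attracted to these equilibria. ∎

## 5 Application to Planar and Spatial Worlds

A *handlebody* is a compact 3-manifold obtained from a ball by attaching 1-handles. A *sphere world* is an open ball from which finitely many disjoint closed balls contained in it have been removed.

**Theorem 3.** *Let $\mathcal F$ be the interior of a compact connected $n$-manifold $\bar{\mathcal F}\subset\mathbb R^n$ with smooth boundary.*

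1. *For $n=2$, Problem 1 is always solvable by a certified controller.*
2. *For $n=3$, it is solvable by a certified controller if and only if $\bar{\mathcal F}$ is a handlebody.*
3. *In a sphere world with at least one obstacle, it is solvable by a certified controller if and only if $n$ is even.*

**Proof.** By Theorem 2, we must decide when an odd navigation function exists.

Suppose that $\bar{\mathcal F}$ is a ball with handles of odd index attached. Then there is a Morse function $\psi:\bar{\mathcal F}\to[0,1]$ with the boundary as its regular level $\psi=1$, with one minimum, and with one critical point of the corresponding index for each handle [20, §3]. A compactly supported diffeomorphism of $\mathcal F$ moves the minimum to $x_{\rm d}$. The function $\psi/(1-\psi)$ is then an odd navigation function.

A compact connected planar surface is a disc with 1-handles, and the closure of a sphere world is a ball with $(n-1)$-handles. This proves all the existence statements.

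Conversely, an odd navigation function makes $\mathcal F$ homotopy equivalent to a complex with one 0-cell and otherwise only cells of odd dimension [21, Theorem 3.5]. Its fundamental group is therefore free, and its cohomology vanishes in positive even degrees. A sphere world with an obstacle has nonzero cohomology in degree $n-1$, which completes part 3.

For $n=3$, Alexander duality and $H^2(\bar{\mathcal F})=0$ show that $S^3\setminus\bar{\mathcal F}$ is connected. This set lies on one side of any smooth 2-sphere in $\mathcal F$, and the other side is a ball by Alexander's theorem. Thus $\bar{\mathcal F}$ is irreducible. A compact orientable irreducible 3-manifold with nonempty boundary and free fundamental group is a handlebody [22, Chapter 5]. ∎

**Remark 3.** A room with straight floor-to-ceiling pillars is a handlebody, and a room with a floating obstacle is not. A pipe joining two walls of an otherwise empty room leaves a solid torus if it is unknotted. If it is knotted, the homology is unchanged, but the fundamental group is no longer free. Certified navigation is possible with the first pipe and impossible with the second.

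## 6 Extension to Dissipative Friction

The forces used in Theorem 1 may depend on position and may supply energy. For the controller of [9], neither feature is needed. That controller is (7) with
$$Y=g-\nabla^2\phi\,v,\qquad\hat\vartheta=\hat m,\qquad K=k_v+\tfrac32\hat\alpha, \tag{12}$$
where $k_v>0$ and the friction estimate satisfies $\hat\alpha(0)\ge0$. It is intended for plants $f=mg+f_{\rm r}$ with $\|f_{\rm r}(x,v)\|\le\alpha\|v\|$. These are matched, with $\vartheta=m$ and $\rho=f_{\rm r}$.

**Theorem 4.** *Consider the controller (7), (12) and these plants.*

*(a) If $\phi$ is an odd navigation function, then $(x,v)\to(x_{\rm d},0)$ from almost every initial state with $K(0)\ge k_v$, for all positive gains.*

*Suppose instead that $\phi$ is smooth near a nondegenerate critical point $x^\star$ of index $2k$, where $0<2k<n$. Let $h$ be the smallest modulus of a negative eigenvalue of $H:=\nabla^2\phi(x^\star)$. In each case below, there is a matrix $F$ with $F+F^\top\succ0$ such that, for $f_{\rm r}=Fv$, all solutions starting near $(x,v,\hat m,K)=(x^\star,0,m,\bar K)$ satisfy $x\to x^\star$.*

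*(b) The mass satisfies $m>k_v/h$, the gain $k_\phi$ is sufficiently large given the other data, and $\bar K=k_v$. Here one can also ensure $k_\phi>\|F\|/2$.*

*(c) The gains are arbitrary, $m$ is sufficiently large, and $\bar K=mh/2$.*

**Proof.** Write $a=k_\phi+K$ at an equilibrium.

(a) By Proposition 2, only the convergence of $\hat m$ and the instability of the undesired equilibria remain to be checked. If $g\ne0$, then $Y\tilde\vartheta\to0$ gives $\hat m\to m$. If $g=0$, then $\dot{\hat m}$ is integrable.

At an equilibrium with Hessian $H$, the second factor of (5) is
$$m^{-n}\det\Big(aH+O(s)+\frac{k_m}{s}gg^\top(H+sI)\Big).$$
As $s\downarrow0$, this is asymptotic to $m^{-n}\det(aH)\,k_m\|g\|^2/(as)$ if $g\ne0$, and it tends to $m^{-n}\det(aH)$ if $g=0$. For odd index it is negative, so there is a positive eigenvalue. Fact (F2) completes the proof.

For (b) and (c), put $\xi=x-x^\star$, $\tilde m=\hat m-m$ and $a=k_\phi+\bar K$. The variation of $K$ decouples from the linearization, which reads
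$$m\ddot\xi+(\bar KI+mH+F)\dot\xi+aH\xi=g\tilde m,\qquad\dot{\tilde m}=-k_mg^\top(\dot\xi+H\xi). \tag{13}$$
Set $\eta=\sqrt{m/a}$ and $y=\tilde m/a$, and write
$$F=\sqrt{ma}\,\Big(C-\eta\big(H+\tfrac{\bar K}{m}I\big)\Big). \tag{14}$$
In the time variable $t/\eta$, (13) becomes
$$\xi''+C\xi'+H\xi=gy,\qquad y'=-\frac{k_m}{a}g^\top(\xi'+\eta H\xi). \tag{15}$$

Fix $\kappa\in(0,h)$ and $\bar\eta>0$. We construct $C$ whenever
$$\bar K\le\kappa m,\qquad\eta\le\bar\eta,\qquad ma\ \text{is sufficiently large}. \tag{16}$$
The threshold on $ma$ and all constants below depend only on $H,g,k_m,\kappa,\bar\eta$.

*Choice of $C$.* Take orthonormal coordinates with $H=\operatorname{diag}(h_1,\dots,h_n)$ and $h_1,\dots,h_{2k}<0$. Let $c=1+\bar\eta(\|H\|+\kappa)$ and $C=C_0+\delta C_1$, where
$$C_0=\operatorname{diag}\left(\begin{bmatrix}0&-\Omega_1\\ \Omega_1&0\end{bmatrix},\dots,\begin{bmatrix}0&-\Omega_k\\ \Omega_k&0\end{bmatrix},\ cI_{n-2k}\right).$$
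The matrix $C_1$ has ones in positions $(n,2j-1)$ and $(2j,n)$ for $j=1,\dots,k$, and zeros elsewhere. Define
$$Q_j(s)=(s^2+h_{2j-1})(s^2+h_{2j})+\Omega_j^2s^2,\qquad\pi_i(s)=s^2+cs+h_i.$$
A Schur complement gives
$$\det(s^2I+Cs+H)=\Big(\pi_n-\delta^2s^3\sum_{j=1}^k\frac{\Omega_j}{Q_j}\Big)\prod_{j=1}^kQ_j\prod_{2k<i<n}\pi_i. \tag{17}$$

For large $\Omega_j>0$, the roots of $Q_j$ are $\pm\mathrm i\omega_j^-$ and $\pm\mathrm i\omega_j^+$, with $0<\omega_j^-<\sqrt{h_n}<\omega_j^+$. Choose the $\Omega_j$ so that these $2k$ frequencies are distinct. At $\delta=0$, the remaining roots of (17) lie in the open left half-plane.

Let $\omega$ be one frequency of $Q_j$ and $\bar\omega$ the other. The simple root $\mathrm i\omega$ moves with derivative
$$\frac{ds}{d(\delta^2)}\Big|_{\delta=0}=\frac{\Omega_j(\mathrm i\omega)^3}{\pi_n(\mathrm i\omega)Q_j'(\mathrm i\omega)}=-\frac{\Omega_j\omega^2}{2(\bar\omega^2-\omega^2)(h_n-\omega^2+\mathrm ic\omega)}.$$
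The numbers $\bar\omega^2-\omega^2$ and $h_n-\omega^2$ have the same sign, so this derivative has negative real part. For small $\delta$, all these roots therefore have real part at most $-c_1\delta^2$, with $c_1>0$.

*Dissipation.* Under (16), the symmetric part of $C_0-\eta(H+\bar KI/m)$ is at least
$$\operatorname{diag}\big(\eta(h-\kappa)I_{2k},\ I_{n-2k}\big).$$
The matrix $C_1$ has only off-diagonal blocks in this splitting. Take $\delta=\delta_0\sqrt\eta$, where $\delta_0>0$ is a small constant with $\delta_0^2\|C_1\|^2<h-\kappa$. Then (14) gives $F+F^\top\succ0$ and $\|F\|\le c_2\sqrt{ma}$.

*The mass estimate.* The matrix of (15) depends smoothly on $(\delta,\eta,1/a)$. At $1/a=0$, its eigenvalues are $0$ and the roots of (17). Under (16), $a\ge\sqrt{ma}/\bar\eta$ is large.

The eigenvalues near the roots of the $\pi_i$ remain stable. Those near the $\pm\mathrm i\omega_j^\pm$ are simple and depend smoothly on the parameters, so their real parts are at most
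$$-c_1\delta_0^2\eta+\frac{c_3}a=\frac{c_3-c_1\delta_0^2\sqrt{ma}}a<0.$$
The remaining eigenvalue $s$ is near zero. Eliminating $\xi$ from (15) gives
$$s=-\frac{k_m}ag^\top(sI+\eta H)(s^2I+Cs+H)^{-1}g=-\frac{k_m\eta\|g\|^2}a+O\Big(\frac{|s|}a\Big).$$
If $g\ne0$, it has negative real part, and (F1) applies to the line of equilibria obtained by varying $K$. If $g=0$, (F1) applies to the plane of equilibria obtained by varying $(\hat m,K)$.

For (b), take $\kappa=k_v/m$ and $\bar\eta=1$. Then (16) holds for large $k_\phi$, and $\|F\|=O(\sqrt{k_\phi})<2k_\phi$. For (c), take $\kappa=h/2$ and $\bar\eta=\kappa^{-1/2}$. Then (16) and $\bar K\ge k_v$ hold for large $m$. ∎

We now check that part (b) applies to the potential of [9] when $n=3$. Near an obstacle with center $o$ and enlarged radius $\bar r$, that potential is, up to a constant,
$$\phi(x)=k_1\|x-x_{\rm d}\|^2+k_2\,\beta(\|x-o\|^2-\bar r^2).$$
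The barrier proposed there, rescaled to range $\tau$, is $\beta(\tau\zeta)=(6\zeta^5-15\zeta^4+10\zeta^3)^{-1}$ for $0<\zeta\le1$, and is constant for $\zeta\ge1$.

Let $\ell=\|o-x_{\rm d}\|$. At distance $r$ from $o$ on the ray pointing away from the goal, the gradient is radial and equals $2k_1(\ell+r)+2k_2r\beta'$. This passes from $-\infty$ to a positive value across the barrier, so it vanishes somewhere. There the Hessian has the double eigenvalue $-2k_1\ell/r$ and the radial eigenvalue
$$2k_1+2k_2|\beta'|\big(2r^2\beta''/|\beta'|-1\big).$$
As $\tau\to0$, $|\beta'|$ stays bounded at this point. This forces $\zeta\to1$ and $\beta''/|\beta'|\to\infty$. For every sufficiently small $\tau$, each obstacle therefore has a nondegenerate saddle of index two.

**Remark 4.** In [9], $\tau$ is chosen from the geometry and the potential alone, and the gain condition is $k_\phi>\alpha/2$. Theorem 4(b) meets these requirements, so the conclusion of [9, Theorem 1] fails for $n=3$. It fails even for an open set of positions from which the robot starts at rest, with the exact mass estimate and $\hat\alpha(0)=0$. The proof in [9] infers an unstable eigenvalue from a positive value of a quadratic form, which is not valid for a nonsymmetric matrix. Its safety and boundedness conclusions are unaffected.

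Strictly dissipative friction cannot stabilize a saddle of an ordinary mechanical system [14]. Here the feedforward term $-\hat m\nabla^2\phi\,v$ supplies the negative damping that makes this possible.

## 7 Extension to Arbitrary Navigation Functions

The laws (7) stop adapting at a saddle, although the task is unfinished. Following the classical practice of driving a gain by the output error [23], we replace the last law in (7) by
$$\dot K=k_e\big(\|e\|^2+\|x-x_{\rm d}\|^2\big). \tag{18}$$

**Theorem 5.** *Let $\phi$ be any navigation function, and let $Y$ match the plant. Under (7) modified by (18), every solution exists for all $t\ge0$, and $x$ stays in a compact subset of $\mathcal F$. From almost every initial state, $(x,v)\to(x_{\rm d},0)$ and all signals are bounded. In particular, with the regressor (11) this controller solves Problem 1.*

**Proof.** By (9), the function $V_1=V_0+(\min\{K-K^\star,0\})^2/(2k_e)$ satisfies
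$$\dot V_1\le-\frac{k_\phi}2\|\nabla\phi\|^2-\|e\|^2.$$
Thus $(x,e,\tilde\vartheta)$ stays in a compact set, $K$ grows at most linearly, and solutions exist for all time.

The functions $\|e\|^2$ and $\|\nabla\phi\|^2$ are integrable. Their derivatives are bounded above, by (8) and $K\ge K(0)$, so both tend to zero. Hence $x$ converges to a critical point $x^\star$. If $x^\star=x_{\rm d}$, then $x-x_{\rm d}$ is square integrable and $K$ is bounded. Otherwise $K\to\infty$. We show by a cone argument that the second case occurs only on a null set.

Fix $x^\star\ne x_{\rm d}$ with Hessian $H$, and a positive integer $b$. Use the coordinates $(x,e,w)$, where $w=(\tilde\vartheta,K)$. Let $Z$ be the closed set of states whose forward solutions remain in
$$\big\{\|x-x^\star\|\le r,\ \ \|e\|\le r,\ \ \|\tilde\vartheta\|\le b,\ \ K\ge K_0\big\}.$$
Denote the difference of two solutions in $Z$ by $(\xi,\Delta e,\Delta w)$. For small $r$, the closed-loop equations give
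$$\begin{aligned}
\tfrac d{dt}\,\xi^\top H\xi&\le-\|H\xi\|^2+c\|\Delta e\|^2,\\
\tfrac d{dt}\|\Delta e\|^2&\le-\tfrac{2K_0}m\|\Delta e\|^2+c\|\Delta e\|\big(\|\xi\|+\|\Delta e\|+\|\Delta w\|\big),\\
\tfrac d{dt}\|\Delta w\|^2&\le c\|\Delta w\|\big(\|\xi\|+\|\Delta e\|\big),
\end{aligned}$$
where $c$ does not depend on $K_0$.

Choose $\mu>0$ such that $\mu|\xi^\top H\xi|\le\frac12\|H\xi\|^2$ for all $\xi$. For $0<\epsilon\le1$, the form
$$Q=\xi^\top H\xi+\|\Delta e\|^2+\epsilon\|\Delta w\|^2$$
satisfies
$$\begin{aligned}
\dot Q-\mu Q\le{}&-\tfrac12\|H\xi\|^2-\mu\epsilon\|\Delta w\|^2+c\epsilon\|\xi\|\|\Delta w\|\\
&-\tfrac{2K_0}m\|\Delta e\|^2+2c\|\Delta e\|\big(\|\xi\|+\|\Delta e\|+\|\Delta w\|\big).
\end{aligned}$$
For small $\epsilon$, the first line is negative definite in $(\xi,\Delta w)$. Taking $K_0$ large then gives $\dot Q\le\mu Q$.

Suppose that two distinct states in $Z$ differ only in $x$, along a fixed eigenvector of $H$ with negative eigenvalue. Then $Q(0)<0$, so $Q\to-\infty$. This contradicts $Q\ge-4r^2\|H\|$. Every line in that direction therefore meets $Z$ at most once, and $Z$ is null by Fubini's theorem.

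A solution with $x\to x^\star$ lies in one of these sets $Z$ at some integer time. The flow maps are $C^1$ local diffeomorphisms, so the corresponding initial states lie in a countable union of null sets. ∎

**Remark 5.** Theorem 5 covers the regressor (12), and so repairs the controller of [9] for smooth navigation functions. Such functions exist on all the free spaces of Theorem 3 [2]. The restriction to certified controllers in Theorem 2 is therefore essential. The modified controller escapes the obstruction because its gain diverges on the exceptional solutions, which a nonincreasing function with compact sublevel sets would forbid.

## 8 Numerical Example

The trap of Section 6 can be checked by hand. Consider (7), (12) at a saddle with $H=\operatorname{diag}(-1,-1,1)$. Take $m=1$, $g=(0,0,10)^\top$, $k_m=0.01$, $\bar K=k_v=0.5$, $k_\phi=15.5$, and
$$F=\begin{bmatrix}0.5&-10&0\\10&0.5&1\\1&0&2.5\end{bmatrix}.$$
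Then $F+F^\top\succ0$ and $\|F\|<15<2k_\phi$. The characteristic polynomial of (13) is
$$(s^3+4s^2+17s+1)(s^2+4)(s^2+64)-10s^4,$$
and all its coefficients are positive.

At $s=\mathrm i\omega$, its imaginary part vanishes for $\omega^2=0,4,17,64$. Its real part at these points equals $256$, $-160$, $38047$ and $-40960$. The zeros of the two parts thus interlace, and the Hermite–Biehler theorem places all seven roots in the open left half-plane. By (F1), the saddle attracts an open set of initial states.

## 9 Conclusion and Future Work

For certified controllers and the plants of Assumption 1, almost global adaptive navigation is possible exactly when the free space admits an odd navigation function. Among smooth bounded free spaces, this includes every planar one and, in three dimensions, only the handlebodies. For the controller of [9], the obstruction already appears under dissipative friction, and it disappears if the gain keeps growing away from the goal. We have not estimated the size of the trapping regions or treated time-varying forces and input bounds. It also remains open whether the convexity and nondegeneracy conditions of Definition 1 can be weakened.
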